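\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem*{definition}{Definition}
\newtheorem*{note}{Note}
\newtheorem{asmA}{Assumption}
\newtheorem{asmB}{Assumption}
\renewcommand{\theasmA}{A\arabic{asmA}}
\renewcommand{\theasmB}{B\arabic{asmB}}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vg}{\bm{g}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\vchi}{\bm{\chi}}
\newcommand{\vth}{\bm{\theta}}
\newcommand{\one}{\bm{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

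\title{Adversarial Robustness from Data Alone\\ by Removing a Transferable Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient training tends to produce non-robust neural networks even when robust ones fit the data. It has been unclear whether this can be repaired by editing the training set and leaving the learner untouched. We settle the question in a standard model of the failure: two-layer ReLU networks trained on $m$ nearly orthogonal points of norm $\sqrt d$. There, ordinary training gives robust radius $O(\sqrt{d/m})$ at every width, although order $\sqrt d$ is possible. We move every training point by about $\sqrt{d/m}$ along one transferable adversarial direction. We prove that gradient flow on the hidden layer, from a small random initialization, then reaches robust radius $\Omega(\sqrt{d\min\{k,m\}/m})$ around all the original points, where $2k$ is the width. This is optimal among all networks of that width, and is up to order $\sqrt m$ times larger than the edit. The size of the edit is also optimal. For orthogonal data, no augmentation or adversarial training with budget $(1-\epsilon)\sqrt{d/m}$ leads to a radius beyond $O(\sqrt{d/m}/\epsilon)$, and our edit attains the whole trade-off between radius, width and budget.
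\end{abstract}

\section{Introduction}

The usual defense against adversarial examples is adversarial training \citep{madry}, which attacks the network at every step, with perturbations as large as those it should later withstand. \citet{ilyas} suggested an alternative. If the vulnerability comes from non-robust features of the data, one could erase those features once and then train in the ordinary way. \citet{tsilivis} asked directly whether robustness can be achieved from data alone. The evidence is mixed: their experiments and those of \citet{angli} indicate that much of the robustness obtained this way disappears under stronger attacks. \citet{wu} prove a positive result for linear classifiers in a model with designated robust features. We know of no such guarantee for a ReLU network that learns its features.

There is a well-studied model in which ordinary training provably fails. \citet{vardi} consider $m$ nearly orthogonal points of norm $\sqrt d$. Some two-layer ReLU network classifies them with robust radius of order $\sqrt d$, yet every network to which gradient flow can converge after fitting the data is fooled by a perturbation of norm $O(\sqrt{d/m})$. \citet{frei} extend this to clustered data, and \citet{li} prove it along the trajectory of gradient descent with fixed output weights. The bound of \citet{vardi} holds at every width. Thus the overparameterization that is necessary for robustness \citep{bln,bs} goes unused by training.

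The known remedies in this line of work change the learner. \citet{min24,min25} replace the ReLU by a polynomial variant, and \citet{li} train a multi-class network that is given a separate label for each cluster. These results do not say whether a ReLU network with the original binary labels can be steered to a robust solution through its inputs, or how large an edit this would take.

Our starting point is an observation of \citet{charles}. The max-margin vector of a dataset is a nonnegative combination of the signed examples, so it has positive inner product with every linear separator. It is therefore an adversarial direction that transfers to all of them. Gradient training builds each hidden neuron from the same kind of combination. As long as the training set is linearly separable, one direction therefore acts on all neurons coherently. This suggests both a limit on what an edit can achieve and the edit that reaches it.

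\paragraph{Our Contributions: }In Section \ref{sec:small}, we show that the max-margin direction of the original data remains adversarial after any modification smaller than the linear margin. This holds for every width and any number of added examples, even adaptively chosen ones. In Section \ref{sec:shift}, we translate the two classes toward each other until their means coincide. We prove that ordinary gradient flow then finds a network whose robust radius is optimal for its width. In Section \ref{sec:tradeoff}, we combine the two results to determine the best radius, up to constants, as a function of the width and the budget. Our positive result assumes fixed output weights and a small initialization, as in \citet{li}. Its guarantee is for balls around the original training points, as in \citet{vardi}.

\section{Overview}\label{sec:overview}

\paragraph{Notation:} Bold letters are vectors. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\one$ and $J$ for the all-ones vector and matrix, and $\sigma(z)=\max\{0,z\}$. The notation $O(\cdot)$ hides absolute constants only.

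A network is a function
$$f(\vx)=\sum_j a_j\,\sigma(\ip{\vw_j}{\vx}+b_j),$$
and we write $\vth_j=(\vw_j,b_j)$. The data are $(\vx_i,y_i)\in\R^d\times\{\pm1\}$ for $1\le i\le m$.

\begin{definition}
The network $f$ is $R$-robust at $(\vx,y)$ if $yf(\vx')>0$ whenever $\|\vx'-\vx\|\le R$. Its robust accuracy at radius $R$ is the fraction of the original examples $(\vx_i,y_i)$ at which it is $R$-robust.
\end{definition}

We make two assumptions throughout.

\begin{asmA}\label{A1}
Each label occurs $n=m/2$ times, and $\|\vx_i\|=\sqrt d$ for all $i$.
\end{asmA}

\begin{asmA}\label{A2}
The quantity $\kappa:=\frac md\big(1+\max_{i\ne l}|\ip{\vx_i}{\vx_l}|\big)$ is at most $1/2$.
\end{asmA}

Up to the constant, \textbf{\ref{A2}} is the condition of \citet{vardi}. It allows orthogonal data with $m$ proportional to $d$, and uniformly random data with $m$ of order $\sqrt d/\log d$.

Two directions will matter. Let $\vw^*$ be the unit vector maximizing $\min_i y_i\ip{\vw^*}{\vx_i}$, and let $\gamma$ be this maximum. Let
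$$\vv=\frac1m\sum_{i=1}^m y_i\vx_i,$$
which is half the difference of the class means. By duality, $\gamma$ is the distance from the origin to the convex hull of the points $y_i\vx_i$. Their Gram matrix has eigenvalues in $[(1-\kappa)d,(1+\kappa)d]$, so
\begin{equation}\label{eq:margin}
\sqrt{(1-\kappa)d/m}\ \le\ \gamma\ \le\ \|\vv\|\ \le\ \sqrt{(1+\kappa)d/m}.
\end{equation}
For orthogonal data, $\gamma=\sqrt{d/m}$ and $\vv=\gamma\vw^*$. The next two statements are informal versions of Theorems \ref{thm:small} and \ref{thm:main}.

\begin{theorem}
If each training example lies within $0.99\gamma$ of an original example with the same label, then gradient training leads to robust accuracy close to $1/2$ at radius $O(\sqrt{d/m})$.
\end{theorem}

\begin{theorem}
If each $\vx_i$ is replaced by $\vx_i-y_i\vv$, then gradient flow on a network of width at least $m$ leads to robust accuracy $1$ at radius $\Omega(\sqrt d)$.
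\end{theorem}

To see how so small an edit can matter, take orthogonal data and a neuron with $a_j>0$. It starts out active on a random half of the positive examples, and training adds these examples to its weight vector. All such neurons acquire a large component along the sum of the positive class, so one perturbation moves them all.

After the edit, the two classes have the same sum. The negative examples drive the neuron's preactivations on them to zero, which forces its preactivations on the positive class to sum to zero. The neuron now grows roughly along $\sum_{y_i=1}\chi_i\vx_i$, where the signs $\chi_i=\pm1$ record its initial activations. Each neuron is still easy to attack, but different neurons have independent signs, so an attack on one does not transfer to the others. Their average behaves like the Euclidean norm of the projection of $\vx$ onto the span of the positive class, and comparing two such norms is a robust rule.

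\section{Modifications Below the Linear Margin}\label{sec:small}

Call $(\vx',y)$ \emph{$\rho$-admissible} if $y=y_l$ and $\|\vx'-\vx_l\|\le\rho$ for some $l$. Let $\mathcal C_\rho\subseteq\R^{d+1}$ be the closed convex cone generated by the vectors $y(\vx',1)$ over all such examples.

\begin{definition}
A network is $\rho$-generated if $a_j\vth_j\in\mathcal C_\rho$ for every $j$.
\end{definition}

Every subgradient of $yf(\vx')$ with respect to $\vth_j$ is a nonnegative multiple of $a_jy(\vx',1)$. Hence the following networks are $\rho$-generated.
\begin{enumerate}
\item Every KKT point of margin maximization on a $\rho$-admissible training set, whether or not the output weights are trained. These include the limit directions of gradient flow \citep{lyu,ji}.
\item Every stationary point of a nonincreasing margin loss with weight decay on such a set.
\item For fixed output weights, the network with parameters $\vth(t)-\vth(0)$ at any time of gradient flow, gradient descent or SGD on a nonincreasing margin loss. The admissible examples may depend on the current network, as in adversarial training with budget $\rho$. If $\|\vth(t)\|\to\infty$, every limit point of $\vth(t)/\|\vth(t)\|$ is $\rho$-generated as well.
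\end{enumerate}

\begin{theorem}\label{thm:small}
Let $0\le\rho<\gamma$ and $0<\alpha<1/2$, and set
$$R=\frac{12\,d}{\alpha\, m\,(\gamma-\rho)}.$$
For every $\rho$-generated network $f$ there is a sign $s\in\{\pm1\}$ such that
$$s\,f(\vx_i+sR\vw^*)\ \ge\ \frac1m\sum_{l=1}^m|f(\vx_l)|$$
for all but at most $\alpha m$ indices $i$. In particular, the robust accuracy of $f$ at radius $R$ is at most $1/2+\alpha$.
\end{theorem}

The proof is the argument of \citet{charles} with the roles exchanged: $\vw^*$ serves as the separator and the neurons as the nonnegative combinations. Related monotonicity properties of neurons are used by \citet{brutzkus} and \citet{vardi}.

\begin{note}
The wrong predictions are made with at least the average confidence of $f$ on the data. They therefore persist when a sufficiently small initialization is added back to the network in item 3.
\end{note}

Width imposes a second limit, however the network is obtained. The following is a version of the projection argument of \citet{bln}.

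\begin{lemma}\label{lem:width}
For $0<\alpha<1/2$, every network with $2k$ neurons has robust accuracy at most $1/2+\alpha$ at radius $\sqrt{3d\min\{k,m\}/(\alpha m)}$.
\end{lemma}

\section{Removing the Transferable Direction}\label{sec:shift}

Fix $\epsilon\ge0$ and define the edited examples
\begin{equation}\label{eq:edit}
\tilde\vx_i=\vx_i-(1-\epsilon)y_i\vv,
\end{equation}
with unchanged labels. The main case is $\epsilon=0$. The edit takes linear time and does not depend on the network. We train on the edited set as follows.

\begin{asmB}\label{B1}
There are $k$ neurons with $a_j=1/k$ and $k$ with $a_j=-1/k$, and these weights are fixed. The vectors $\vth_j(0)$ are independent with law $N(0,\omega^2I_{d+1})$, where $0<\omega\le d^{-2}$.
\end{asmB}

\begin{asmB}\label{B2}
The hidden weights and biases follow gradient flow on $\sum_i\ell(y_if(\tilde\vx_i))$, where $\ell(q)=\log(1+e^{-q})$ or $\ell(q)=e^{-q}$.
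\end{asmB}

To make \textbf{\ref{B2}} precise, let $\lambda=-\ell'$. After a rescaling of time, a trajectory is a locally absolutely continuous curve such that, for almost every $t$,
\begin{equation}\label{eq:flow}
\dot\vth_j=\frac{\sgn(a_j)}{d+1}\sum_{i=1}^m\lambda\big(y_if(\tilde\vx_i)\big)\,y_i\,s_{ij}\,(\tilde\vx_i,1).
\end{equation}
Here $s_{ij}$ is $1$ if the preactivation $\ip{\vw_j}{\tilde\vx_i}+b_j$ is positive, $0$ if it is negative, and any number in $[0,1]$ if it vanishes. This includes every solution of the Clarke subgradient flow. With the convention $1/0=\infty$, define
$$R(k,\epsilon)=\sqrt{\frac dm}\,\min\Big\{\sqrt m,\ \sqrt k,\ \frac1\epsilon\Big\}.$$

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds. Assume \textbf{\ref{B1}} and \textbf{\ref{B2}}, and let $\kappa\le c$ and $0\le\epsilon\le c$. With probability at least $1-Cke^{-cm}-Cme^{-ck}$ over the initialization, every trajectory has these properties.
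\begin{enumerate}
\item At every time $t\ge1$, the network is $cR(k,\epsilon)$-robust at all $m$ original examples.
\item We have $\|\vth(t)\|\to\infty$, the direction $\vth(t)/\|\vth(t)\|$ converges, and the limit network is $cR(k,\epsilon)$-robust at all $m$ original examples.
\end{enumerate}
\end{theorem}

The probability is close to $1$ for all widths from a large multiple of $\log m$ up to an exponential in $m$.

The proof, in Appendix \ref{app:main}, has four steps. Each neuron keeps its initial activation pattern on its own class, and soon vanishes on the other class. From then on the margins follow a linear model whose Gram matrix has nonpositive off-diagonal entries, and a maximum principle keeps them nearly equal. Finally, the Lipschitz constant of the network is bounded through the operator norm of a random sign matrix.

Several ingredients have precedents. The direction $\vv$ is used as an attack by \citet{tramer} and \citet{vardi}. \citet{belrose} equalize class means in order to hide a concept from linear predictors, and \citet{shafahi} train against a universal perturbation that is continually updated. Bounds on ratios of losses go back to \citet{chatterji}, and activation patterns on orthogonal or nearly orthogonal data are tracked by \citet{boursier} and \citet{kou}. In the kernel regime, \citet{bombari} show that even activations give small input gradients at test points, which is a related way of suppressing the linear part of a model.

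\begin{note}
The limit network depends only on the projection of its input onto the span of the data. For $\vg\sim N(0,I_d)$, this projection of $\vg$ has norm at most $2\sqrt m$ with probability at least $1-e^{-m/2}$. On that event the limit network is robust at the fresh point $(\vx_i+\vg,y_i)$ with radius $cR(k,\epsilon)-2\sqrt m$, although the noise is about as long as $\vx_i$.
\end{note}

\section{The Trade-off Between Radius, Width and Budget}\label{sec:tradeoff}

For orthogonal data, the edit \eqref{eq:edit} has norm exactly $(1-\epsilon)\gamma$. Theorem \ref{thm:small}, Lemma \ref{lem:width} and Theorem \ref{thm:main} then give matching bounds.

\begin{cor}
Suppose the data are orthogonal, $m\le cd$ and $0\le\epsilon\le c$. Let $\rho=(1-\epsilon)\sqrt{d/m}$.
\begin{enumerate}
\item There is a $\rho$-admissible training set of size $m$ on which gradient flow with $2k$ neurons reaches robust accuracy $1$ at radius $cR(k,\epsilon)$, with the probability in Theorem \ref{thm:main}.
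\item For $0<\alpha<1/2$, every $\rho$-generated network with $2k$ neurons has robust accuracy at most $1/2+\alpha$ at radius $12R(k,\epsilon)/\alpha$.
\end{enumerate}
\end{cor}

So the linear margin is a sharp threshold. A budget that is any fixed fraction below $\sqrt{d/m}$ leaves the radius at $O(\sqrt{d/m})$, while the budget $\sqrt{d/m}$ itself gives radius $\Omega(\sqrt d)$ once $k\ge m$. For nearly orthogonal data, \eqref{eq:margin} locates the threshold up to a factor $1+O(\kappa)$. At the threshold the radius grows like $\sqrt k$ until $k$ reaches $m$, which is the rate in the law of robustness of \citet{bln}.

\section{Conclusion}

For two-layer ReLU networks on nearly orthogonal data, robustness can be obtained from the data alone. The obstacle is one direction that transfers between all the neurons. It survives every edit smaller than the linear margin, and once it is removed, ordinary training is optimally robust for its width.

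Several cases are not covered. Theorem \ref{thm:small} allows trained output weights, but Theorem \ref{thm:main} does not. We also have not analyzed training on many noisy samples per cluster, or on more than $d$ examples. Does the same edit work in these settings? On real data, is there a short list of directions whose removal has a similar effect?

\newpage
\appendix
\section{Proof of Results}

\subsection{Proof of Theorem \ref{thm:small}}

\begin{proof}
Let $\|\vx'-\vx_l\|\le\rho$. Then $\ip{y_l\vx'}{\vw^*}\ge\gamma-\rho$. By \textbf{\ref{A2}}, Cauchy--Schwarz and \eqref{eq:margin},
$$\sum_i|\ip{\vx'}{\vx_i}+1|\le(1+\kappa)d+\rho\sqrt{m(1+\kappa)d}\le2(1+\kappa)d\le3d.$$
So every generator $(\vw,b)$ of $\mathcal C_\rho$ satisfies
\begin{equation}\label{eq:cone}
\sum_i|\ip{\vw}{\vx_i}+b|\le\frac{3d}{\gamma-\rho}\ip{\vw}{\vw^*}.
\end{equation}
This inequality defines a closed convex cone, so it holds for each $a_j\vth_j$. In particular, $a_j\ip{\vw_j}{\vw^*}\ge0$ for all $j$.

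Let $N_+$ and $N_-$ be the sums of $a_j\ip{\vw_j}{\vw^*}$ over the neurons with $a_j>0$ and $a_j<0$, respectively. Suppose $N_+\ge N_-$ and take $s=1$. The other case is symmetric, with $s=-1$. Put $A_i=\sum_j|a_j|\,|\ip{\vw_j}{\vx_i}+b_j|$, and let $\bar A$ be the average of the $A_i$. Summing \eqref{eq:cone} over the neurons gives
$$\bar A\le\frac{6dN_+}{m(\gamma-\rho)}=\frac{\alpha RN_+}2.$$
For the neurons with $a_j>0$ we use $\sigma(z)\ge z$. The preactivations of those with $a_j<0$ do not increase along $\vw^*$. Hence
$$f(\vx_i+R\vw^*)\ge RN_+-A_i\ge2\bar A/\alpha-A_i.$$
By Markov's inequality, $A_i\le\bar A/\alpha$ for all but at most $\alpha m$ indices. For these, the right side is at least $\bar A\ge\frac1m\sum_l|f(\vx_l)|$. At least $m/2-\alpha m$ of them have label $-1$, and $f$ is not $R$-robust there.
\end{proof}

\subsection{Proof of Lemma \ref{lem:width}}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the span of the $\vw_j$. It has rank at most $2k$, and $\|\sum_i\vx_i\vx_i^T\|\le3d/2$. Thus $\sum_i\|\Pi\vx_i\|^2\le\min\{3kd,md\}$. For all but at most $\alpha m$ indices, $\|\Pi\vx_i\|$ is therefore at most the stated radius. Since $f(\vx_i-\Pi\vx_i)=f(\bm 0)$ for every $i$, all such examples in one of the two classes fail to be robust.
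\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $\delta>0$ be a sufficiently small absolute constant, and assume $\kappa,\epsilon\le\delta$. The constants in $O(\cdot)$ do not depend on $\delta$. Normalize by setting
$$\vxi_i=\frac{(\tilde\vx_i,1)}{\sqrt{d+1}},\qquad\vu_j=\sqrt{d+1}\,\vth_j,$$
so that the preactivations are $\ip{\vu_j}{\vxi_i}$.

Every statement below applies to both labels, so we fix one. Let $\mathcal I$ index the examples with that label and $\mathcal O$ the other examples. Let $\mathcal J$ index the $k$ neurons whose output weight has the sign of that label. With $q_i=y_if(\tilde\vx_i)$ and $\lambda_i=\lambda(q_i)$, equation \eqref{eq:flow} becomes
\begin{equation}\label{eq:flow2}
\dot\vu_j=\sum_{i\in\mathcal I}\lambda_is_{ij}\vxi_i-\sum_{l\in\mathcal O}\lambda_ls_{lj}\vxi_l,\qquad j\in\mathcal J.
\end{equation}
Let $\Xi_{\mathcal I}$ and $\Xi_{\mathcal O}$ be the matrices whose columns are the corresponding $\vxi_i$. Let $P$ be the orthogonal projection onto the orthogonal complement of the columns of $\Xi_{\mathcal O}$, and put $B=P\Xi_{\mathcal I}$ and $S=B^TB$. We write $[\delta/n]$ for any matrix whose entries are $O(\delta/n)$ in absolute value.

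\begin{lemma}\label{lem:geom}
The following hold.
\begin{enumerate}
\item The Gram matrix of $y_1\vxi_1,\dots,y_m\vxi_m$ is $H=I-J/m+[\delta/n]$.
\item The eigenvalues of $\Xi_{\mathcal I}^T\Xi_{\mathcal I}$ and $\Xi_{\mathcal O}^T\Xi_{\mathcal O}$ lie in $[1/4,2]$.
\item We have $(I-P)\Xi_{\mathcal I}=\Xi_{\mathcal O}T$, where $T=J/n+[\delta/n]$.
\item We have $S=I-J/n+[\delta/n]$. In particular, the off-diagonal entries of $S$ are negative, $\|S-I\|_F\le2$, and $\|B\|\le2$.
\item We have $\|B\one\|\le\epsilon\sqrt{2m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bm z_i=y_i(\vx_i,1)/\sqrt{d+1}$. These vectors have Gram matrix $I+E$ with $|E_{il}|\le\kappa/m$. Since the labels are balanced, their average is $\bar{\bm z}=(\vv,0)/\sqrt{d+1}$, and so $y_i\vxi_i=\bm z_i-(1-\epsilon)\bar{\bm z}$. Thus $H=M(I+E)M$ with $M=I-(1-\epsilon)J/m$. Now $M^2=I-(1-\epsilon^2)J/m$, and the rows of $M$ have $\ell_1$ norm at most $2$. This proves 1.

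It follows that both matrices in 2 have the form $I-J/(2n)+[\delta/n]$, and that $\Xi_{\mathcal O}^T\Xi_{\mathcal I}=J/(2n)+[\delta/n]$. On $n\times n$ matrices, the norm $n\max_{i,l}|A_{il}|$ is submultiplicative and dominates the Frobenius and operator norms. The eigenvalues of $I-J/(2n)$ lie in $\{1/2,1\}$, which proves 2. Its inverse is $I+J/n$, so a Neumann series in the same norm gives $(\Xi_{\mathcal O}^T\Xi_{\mathcal O})^{-1}=I+J/n+[\delta/n]$. Therefore
\begin{align*}
T&=(\Xi_{\mathcal O}^T\Xi_{\mathcal O})^{-1}\Xi_{\mathcal O}^T\Xi_{\mathcal I}=J/n+[\delta/n],\\
S&=\Xi_{\mathcal I}^T\Xi_{\mathcal I}-\Xi_{\mathcal I}^T\Xi_{\mathcal O}T=I-J/n+[\delta/n],
\end{align*}
which proves 3 and 4. Finally, $P$ annihilates $\vxi_l$ for $l\in\mathcal O$, so $B\one=\pm P\sum_{i=1}^my_i\vxi_i=\pm\epsilon mP\bar{\bm z}$. By \eqref{eq:margin}, $\|\bar{\bm z}\|^2\le2/m$, and 5 follows.
\end{proof}

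For $j\in\mathcal J$, let $\vchi_j\in\{\pm1\}^{\mathcal I}$ have entries $\chi_{ij}=\sgn\ip{\vu_j(0)}{\vxi_i}$. Almost surely none of these inner products vanishes. Let $X$ be the $n\times k$ matrix with columns $\vchi_j$, and put $\eta=4/d$. Since $2\le m\le\kappa d$, we have $\eta\le2\delta$ and $\eta\sqrt n=O(1)$.

\begin{lemma}\label{lem:init}
There are $c,C>0$, depending only on $\delta$, such that with probability at least $1-Cke^{-cm}-Cme^{-ck}$ the following hold for both labels and all $i\in\mathcal I$, $j\in\mathcal J$:
$$\Big|\sum_{l\in\mathcal I}\chi_{lj}\Big|\le\delta n,\qquad\Big|\sum_{h\in\mathcal J}\chi_{ih}\Big|\le\delta k,\qquad\|X\|\le20\sqrt{n+k},\qquad\|\vu_j(0)\|\le\eta.$$
\end{lemma}

\begin{proof}
We use two standard facts \citep{blm}. A random variable $Z\in[-1,1]$ satisfies $\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{t^2/2}$, and an $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{F-\mathbb EF}\le e^{L^2/2}$.

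The $\vchi_j$ are independent, and each is distributed as the sign vector of $N(0,\Sigma)$ with $\Sigma=\Xi_{\mathcal I}^T\Xi_{\mathcal I}$. By Lemma \ref{lem:geom}, we can write this Gaussian as $\vg'+\vg''/2$, where $\vg'\sim N(0,\Sigma-I/4)$ and $\vg''\sim N(0,I)$ are independent. Given $\vg'$, the signs are independent with means $\psi(g'_i)$, where $\psi(t)=2\Phi(2t)-1$ and $\Phi$ is the standard normal distribution function. The function $\psi$ is odd and $2$-Lipschitz. So for every $\bm a\in\R^n$,
$$\mathbb Ee^{\ip{\bm a}{\vchi_j}}\le e^{\|\bm a\|^2/2}\,\mathbb Ee^{\ip{\bm a}{\psi(\vg')}}\le e^{5\|\bm a\|^2}.$$
The first inequality of the lemma therefore fails with probability at most $2e^{-\delta^2n/20}$ for each $j$. The second concerns independent uniform signs and fails with probability at most $2e^{-\delta^2k/2}$ for each $i$.

For unit vectors $\bm a,\bm b$, the same bound gives $\mathbb P(\bm a^TX\bm b>10\sqrt{n+k})\le e^{-5(n+k)}$. The two unit spheres have $1/4$-nets of sizes at most $9^n$ and $9^k$, and $\|X\|$ is at most twice the maximum over these nets. So the third inequality fails with probability at most $e^{-2(n+k)}$. Finally, $\|\vu_j(0)\|\le2(d+1)\omega\le\eta$ except with probability $e^{-(d+1)/2}$. A union bound completes the proof.
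\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the event of Lemma \ref{lem:init}. We compare all margins with the solution of
$$\dot r=\bar\lambda/4,\qquad r(0)=0,\qquad\text{where }\bar\lambda:=\lambda(r).$$
For both losses, $r$ increases to infinity. For $t\le1$ we have $r\le1/4$ and $0.4\le\bar\lambda\le1$, so $r(1)\ge0.1$. Moreover,
\begin{equation}\label{eq:loglam}
-1\le(\log\lambda)'(q)\le-1/4\qquad\text{for }q\ge-1.
\end{equation}
Let $t^*\in(0,\infty]$ be the first time at which $\max_{1\le i\le m}|q_i-r|=0.01$. It is positive because $|q_i(0)|=O(\eta)$. Up to time $t^*$, \eqref{eq:loglam} gives
\begin{equation}\label{eq:ratio}
0.98\,\bar\lambda\le\lambda_i\le1.02\,\bar\lambda\qquad\text{for all }i.
\end{equation}

\medskip\noindent\emph{Step 1: activations on the neuron's own class do not change.}
Fix $j\in\mathcal J$. For $i\in\mathcal I$, equation \eqref{eq:flow2} and Lemma \ref{lem:geom} give
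$$\frac d{dt}\ip{\vu_j}{\vxi_i}=\sum_{l=1}^mH_{il}\lambda_ls_{lj}=\lambda_is_{ij}-\frac1m\sum_{l=1}^m\lambda_ls_{lj}+O(\delta\bar\lambda).$$
Until one of these $n$ preactivations vanishes, the number of $l\in\mathcal I$ with $s_{lj}=1$ is within $\delta m/4$ of $m/4$, and the other $l\in\mathcal I$ have $s_{lj}=0$. Whatever the values $s_{lj}$ on $\mathcal O$, the average in the display then lies in $[0.2\bar\lambda,0.8\bar\lambda]$. Hence $\chi_{ij}\frac d{dt}\ip{\vu_j}{\vxi_i}\ge0.1\bar\lambda$, and no preactivation can be the first to vanish. So up to time $t^*$,
$$(s_{ij})_{i\in\mathcal I}=\vs_j:=(\one+\vchi_j)/2.$$
Write $D_j=\diag(\vs_j)$ and $\bm\lambda=(\lambda_i)_{i\in\mathcal I}$.

\medskip\noindent\emph{Step 2: the neuron vanishes on the other class.}
Let $\vg=(I-P)\vu_j$, so that $\ip{\vg}{\vxi_l}=\ip{\vu_j}{\vxi_l}$ for $l\in\mathcal O$. By \eqref{eq:flow2},
$$\dot\vg=\sum_{l\in\mathcal O}(\mu_l-\lambda_ls_{lj})\vxi_l,\qquad\bm\mu=TD_j\bm\lambda.$$
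Lemmas \ref{lem:geom} and \ref{lem:init} and \eqref{eq:ratio} give $0.4\bar\lambda\le\mu_l\le0.6\bar\lambda$. The coefficient of $\vxi_l$ is thus at most $-\bar\lambda/4$ when $\ip{\vg}{\vxi_l}>0$, and at least $\bar\lambda/4$ when $\ip{\vg}{\vxi_l}<0$. Since $\vg$ lies in the column space of $\Xi_{\mathcal O}$, whose singular values are at least $1/2$,
$$\frac12\frac d{dt}\|\vg\|^2\le-\frac{\bar\lambda}4\sum_{l\in\mathcal O}|\ip{\vg}{\vxi_l}|\le-\frac{\bar\lambda}8\|\vg\|.$$
Put $\tau=20\eta\le1$. As $\|\vg(0)\|\le\eta$ and $\bar\lambda\ge0.4$ on $[0,1]$, we get $\vg(t)=\bm 0$ whenever $\tau\le t\le t^*$.

The rows of $H$ have $\ell_1$ norm $O(1)$, so all preactivations move at speed $O(1)$ before $t^*$. Hence $|q_i-r|=O(\eta)$ for $t\le\min\{\tau,t^*\}$. In particular, $t^*>\tau$ and
\begin{equation}\label{eq:start}
\max_i|q_i(\tau)-r(\tau)|=O(\eta).
\end{equation}

\medskip\noindent\emph{Step 3: the margins stay close for all time.}
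Let $\bm\Lambda(t)=\int_0^t\bm\lambda$. Applying $P$ to \eqref{eq:flow2} and using Steps 1 and 2, we find that for $\tau\le t\le t^*$,
\begin{equation}\label{eq:neuron}
\vu_j=P\vu_j(0)+BD_j\bm\Lambda,\qquad j\in\mathcal J.
\end{equation}
By Step 2 for the other label, the neurons outside $\mathcal J$ vanish on $\mathcal I$. Also $\Xi_{\mathcal I}^T\vu_j=B^T\vu_j$ for $j\in\mathcal J$. So $\bm q=(q_i)_{i\in\mathcal I}$ satisfies
\begin{equation}\label{eq:linear}
\bm q=\bm q^0+Q\bm\Lambda,\qquad Q=\frac1k\sum_{j\in\mathcal J}D_jSD_j,\qquad\bm q^0=\frac1k\sum_{j\in\mathcal J}D_jB^T\vu_j(0).
\end{equation}
Here $\|\bm q^0\|\le2\eta$, and $\bm q$ is continuously differentiable on this interval with $\dot{\bm q}=Q\bm\lambda$.

The matrix $Q$ is symmetric and its off-diagonal entries are nonpositive. Lemmas \ref{lem:geom} and \ref{lem:init} give $(S\vs_j)_i=s_{ij}-1/2+O(\delta)$, so its row sums are
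$$(Q\one)_i=\frac1k\sum_{j\in\mathcal J}s_{ij}(S\vs_j)_i=\frac14+O(\delta).$$
By Gershgorin's theorem and $\|Q\|\le\|S\|$, the eigenvalues of $Q$ lie in $[1/5,4]$.

Suppose $t^*<\infty$, and fix the label so that the maximum defining $t^*$ is attained at some $i\in\mathcal I$. If $q_i-r=0.01$ at time $t^*$, then $\lambda_i\le\lambda_l$ for all $l$. The signs of the entries of $Q$ and \eqref{eq:loglam} give
$$\dot q_i\le\lambda_i(Q\one)_i\le e^{-1/400}\big(\tfrac14+O(\delta)\big)\bar\lambda<\dot r.$$
This is impossible, since $q_i-r$ reaches $0.01$ from below. If $q_i-r=-0.01$, then $\lambda_i\ge\lambda_l$ for all $l$, and $\dot q_i\ge e^{1/400}(\frac14-O(\delta))\bar\lambda>\dot r$, which is again impossible. Hence $t^*=\infty$.

\medskip\noindent\emph{Step 4: the Lipschitz constant.}
Let $\Delta=1+\sqrt{m/k}+\epsilon\sqrt m$. By Lemmas \ref{lem:geom} and \ref{lem:init}, each of $\|X\|/\sqrt k$, $\|B\one\|$ and $\|S\one\|$ is $O(\Delta)$. Put $\bm\zeta=Q\one-\one/4$ and $F=S-I$. Since $D_j\vchi_j=\vs_j$,
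$$\bm\zeta=\frac1{4k}\sum_{j\in\mathcal J}\vchi_j+\frac1{2k}\sum_{j\in\mathcal J}D_j(F\vchi_j+S\one).$$
We have $\|\sum_j\vchi_j\|\le\sqrt k\|X\|$ and $\sum_j\|F\vchi_j\|\le\sqrt k\|FX\|_F\le2\sqrt k\|X\|$. Thus $\|\bm\zeta\|=O(\Delta)$.

For $t\ge\tau$, the error $\ve=\bm q-r\one$ satisfies $\dot\ve=Q(\bm\lambda-\bar\lambda\one)+\bar\lambda\bm\zeta$. Because $\lambda$ is decreasing, $\ip{\ve}{\bm\lambda-\bar\lambda\one}\le0$. In the norm $\|\ve\|_*^2=\ve^TQ^{-1}\ve$, which is equivalent to the Euclidean norm up to absolute constants, this gives
$$\frac12\frac d{dt}\|\ve\|_*^2\le\bar\lambda\,\|\ve\|_*\|\bm\zeta\|_*.$$
By \eqref{eq:start}, $\|\ve(\tau)\|=O(1)$. Also $\int_0^t\bar\lambda=4r$. From now on let $t\ge1$, so that $r\ge0.1$. Integrating yields $\|\ve\|=O(\Delta r)$. By \eqref{eq:linear}, $Q(\bm\Lambda-4r\one)=\ve-\bm q^0-4r\bm\zeta$. Together with \eqref{eq:ratio}, this shows that
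$$\|\bm\Lambda-4r\one\|=O(\Delta r),\qquad\max_i\Lambda_i\le5r.$$
In particular, $\|B\bm\Lambda\|\le2\|\bm\Lambda-4r\one\|+4r\|B\one\|=O(\Delta r)$.

Rewrite \eqref{eq:neuron} as $\vu_j=P\vu_j(0)+\frac12B\bm\Lambda+\frac12B\diag(\bm\Lambda)\vchi_j$. For any unit vector $\bm h\in\R^{d+1}$, Cauchy--Schwarz gives
$$\frac1k\sum_{j\in\mathcal J}|\ip{\vu_j}{\bm h}|\le\eta+\frac12\|B\bm\Lambda\|+\frac1{2\sqrt k}\big\|X^T\diag(\bm\Lambda)B^T\bm h\big\|=O(\Delta r).$$
Adding the bounds for the two labels and undoing the normalization, we see that $f$ is $O(\Delta r/\sqrt d)$-Lipschitz on $\R^d$.

\medskip\noindent\emph{Conclusion.}
For $t\ge1$, each edited example has $y_if(\tilde\vx_i)\ge r-0.01\ge0.9r$. Since $\sqrt d/\Delta\ge R(k,\epsilon)/3$, there is an absolute constant $c_1>0$ such that
\begin{equation}\label{eq:final}
y_if(\vx)\ge r/2\qquad\text{whenever }\|\vx-\tilde\vx_i\|\le2c_1R(k,\epsilon).
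\end{equation}
By \eqref{eq:margin}, $\|\vx_i-\tilde\vx_i\|\le\sqrt{2d/m}$. This is at most $c_1R(k,\epsilon)$ provided $\min\{\sqrt m,\sqrt k,1/\epsilon\}\ge\sqrt2/c_1$. The condition on $\epsilon$ holds once $c\le\min\{\delta,c_1/2\}$. For $C$ large enough, the probability bound is vacuous unless the conditions on $m$ and $k$ hold as well. This proves part 1.

As $t\to\infty$ we have $r\to\infty$ and $\bm q/r\to\one$. By \eqref{eq:linear} and \eqref{eq:neuron}, $\vu_j/r\to BD_jQ^{-1}\one$. So $\vth/r$ converges, and by homogeneity $f/r$ converges pointwise to the network with the limiting parameters. Dividing \eqref{eq:final} by $r$ shows that this network has margin at least $1/2$ on the same balls. In particular, the limit is nonzero, which proves part 2.
\end{proof}

\end{document}
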